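# A Learnability Dichotomy for Left-to-Right Strictly Local Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Output Strictly Local (OSL) functions can be identified in polynomial time from any sample that contains certain prescribed words. We ask when they can be learned from a corpus drawn from an arbitrary distribution. We study rules that scan a word from left to right and make at most one substitution, deletion or insertion per segment. The edit depends on the segment, the last $k-1$ output symbols and the next $r$ input symbols. For $r=0$ these rules define total OSL functions.

We classify every repertoire of permitted edits, for every fixed alphabet and every $r$. Call a segment *volatile* if it may be inserted or deleted. Suppose that no substitution involves a volatile segment, and that either at most one segment is volatile or there is neither insertion nor lookahead. Then the rules are learnable in time polynomial in the size of the rule table and the word length. In every other case they are as hard to learn as Boolean formulas, so polynomial-time PAC learning would break RSA. Unconditionally, their statistical query cost is then doubly exponential in $k$. Epenthesis of two segments is already hard. For OSL functions with longer transition outputs we also prove lower bounds on uniformly random words of a fixed length.

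## 1 Introduction

This paper establishes limits on learning strictly local functions. Chandlee, Eyraud and Heinz (2014) introduced the Input and Output Strictly Local (ISL and OSL) functions as models of local substitution, insertion and deletion. They associated the first class with simultaneous rule application and the second with left-to-right application. They proved that ISL functions are identifiable in polynomial time and data, and proposed two extensions: a learner for OSL functions, and a learner for natural corpora, which lack the words their proof requires.

Chandlee, Eyraud and Heinz (2015) achieved the first extension, and Jardine et al. (2014) improved the bounds for ISL functions. Both guarantees again require a characteristic sample. Gildea and Jurafsky (1996) had shown experimentally that a transducer learner with a guarantee of this kind can fail on real data.

We ask how far the two extensions can be combined. Our criterion is PAC learning (Valiant, 1984): the learner need only predict the outputs of new words drawn from the same distribution as its corpus. This might seem easy for OSL functions, because the state of the transducer is written in the output. However, the learner is not told how the output is aligned with the input. We show that the alignment can conceal the evaluation of an arbitrary Boolean formula, and we determine exactly which repertoires of elementary edits lead to hardness (Theorem 2). For words of length at most $2^k$, the statistical query cost is either $2^{O(k)}$ or $2^{2^{\Theta(k)}}$.

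The closest earlier lower bounds concern automata whose states need not be local. Kearns and Valiant (1994) proved cryptographic hardness for formulas and, through a reduction of Pitt and Warmuth (1990), for finite automata. Daniely and Vardi (2021) obtained hardness for automata on uniform inputs. Bhattamishra, Blunsom and Kanade (2025) showed that hardness survives next-symbol supervision. Giapitzakis et al. (2025) proved statistical query bounds for semiautomata. Angluin et al. (2013) proved hardness for shuffle ideals, whose automata advance or wait along a chain, as some of ours do. In our setting the machine must print its state as it runs, using as few as two kinds of edit. To our knowledge, no classification of this kind has been given.

Our simulation of formulas descends from those of Barrington (1989) and Ben-Or and Cleve (1992), and it erases intermediate values in the manner of Bennett (1973). It uses only order-preserving maps. That such maps can evaluate formulas is also seen in the hardness of the word problem of Thompson's group $F$ (Bartholdi et al., 2020).

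After the notation in §2, §3 defines the rules and proves the simulation theorem. §4 locates familiar processes in the classification, §5 proves the learning results, and §6 discusses their limits.

## 2 Preliminaries

Alphabets $\Sigma$ are finite and have at least two letters. We write $\lambda$ for the empty string and $\Sigma^{\le j}$ for the strings of length at most $j$. The string $\mathrm{Suff}^{j}(u)$ consists of the last $j$ letters of $u$, or all of $u$ if it is shorter.

For a total function $f:\Sigma^*\to\Sigma^*$, let $f^p(u)$ be the longest common prefix of $f(u\Sigma^*)$, and let $\mathrm{tails}_f(u)=\{(v,z)\mid f(uv)=f^p(u)z\}$.

**Definition 1** (Chandlee et al., 2014). The function $f$ is *$k$-OSL* if $\mathrm{tails}_f(u)$ depends only on $\mathrm{Suff}^{k-1}(f(u))$.

Chandlee et al. (2015) use $f^p(u)$ in place of $f(u)$. The difference will not matter here.

**Remark 1.** Suppose $f(\lambda)=\lambda$ and $f(ua)=f(u)\,g(\mathrm{Suff}^{k-1}(f(u)),a)$ for some function $g$. Then $f^p=f$, and all output after $u$ is determined by $\mathrm{Suff}^{k-1}(f(u))$ and the remaining input. So $f$ is $k$-OSL in both senses.

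A learner knows the target class and a bound $N\ge1$ on word length. Its examples are pairs $(w,f(w))$, with $w$ drawn independently from a distribution on $\Sigma^{\le N}$. The *accuracy* of a hypothesis is the probability that it returns exactly $f(w)$. For a class with window $k$ and lookahead $r$, the *size* of the problem is
$$n=|\Sigma|^{k+r}+N,$$
with $r=0$ for OSL functions. Polynomial time is thus enough to list every local context.

**Definition 2** (PAC learning). A class is *efficiently learnable* if, for every target and distribution, a learner running in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$ achieves accuracy $1-\varepsilon$ with probability $1-\delta$. Its hypothesis may have any form that can be evaluated in polynomial time.

**Definition 3** (Statistical queries; Kearns, 1998). A *statistical query (SQ) learner* submits functions $\psi:\Sigma^*\times\Sigma^*\to[-1,1]$ and receives the expectation of $\psi(w,f(w))$ up to an adversarial error $\tau\le1$. If it makes at most $Q$ queries, its *cost* is $Q/\tau^2$. The *SQ cost* of a class is the infimum of the costs at which expected accuracy $2/3$ can be guaranteed for all targets and distributions. Computation is not restricted.

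## 3 Left-to-Right Rules

**Definition 4** (Repertoire). A *repertoire* $E$ consists of sets $\mathrm{Del},\mathrm{Ins}\subseteq\Sigma$ and a set $\mathrm{Sub}$ of pairs $a\to b$ with $a\ne b$. The *permitted outputs* for a letter $a$ are:

- $a$ itself;
- $\lambda$, if $a\in\mathrm{Del}$;
- $b$, if $(a\to b)\in\mathrm{Sub}$;
- $ea$, if $e\in\mathrm{Ins}$.

Letters in $V=\mathrm{Del}\cup\mathrm{Ins}$ are *volatile*, and the others are *stable*.

**Definition 5** (Rule). A *rule* is a table $g$ that assigns a permitted output for $a$ to each $(q,a,v)\in\Sigma^{\le k-1}\times\Sigma\times\Sigma^{\le r}$. It processes a word from left to right, appending $g(q,a,v)$ to the output at each letter $a$. Here the *state* $q$ is $\mathrm{Suff}^{k-1}$ of the output so far, and $v$ consists of the next $r$ input letters, or all that remain if there are fewer. We write $\mathrm{LR}(E,k,r)$ for the resulting class of total functions.

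These classes grow with $E$, $k$ and $r$. By Remark 1, every function in $\mathrm{LR}(E,k,0)$ is $k$-OSL.

**Definition 6** (Tame and wild). The pair $(E,r)$ is *tame* if both of the following hold, and *wild* otherwise.

1. Every substitution has a stable source and a stable target.
2. Either $|V|\le1$, or $\mathrm{Ins}=\emptyset$ and $r=0$.

A *tree function of depth $D$* is a function $\varphi:\{0,1\}^{2^D}\to\{0,1\}$ computed by a complete binary tree of depth $D$. The leaves read the input bits in order, and each internal node carries an arbitrary binary Boolean gate.

**Theorem 1.** *Fix $\Sigma$ and a wild pair $(E,r)$. Let $D\ge1$ and $k=96D+291$. There are distinct strings $o_0,o_1$ and a map $w:\{0,1\}^{2^D}\to\Sigma^{\le 2^k}$, all computable in time $2^{O(D)}$, with the following property. For every tree function $\varphi$ of depth $D$, some $f\in\mathrm{LR}(E,k,r)$ satisfies*
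$$f(w(x))=o_{\varphi(x)}\quad\text{for all }x.$$

Neither $w$ nor the two outputs depend on $\varphi$. An example therefore discloses only the bit $\varphi(x)$.

The proof needs one definition and two lemmas. On the inputs we use, the rule will only write prefixes of one fixed string, and its position in that string will serve as a register.

**Definition 7** (Track). A *track* with $M$ cells and *gear* $\alpha\ge0$ consists of nonempty strings $C_0,\dots,C_{M-1}$ (the cells), input strings $X$ and $Y$, and a rule $g_\pi$ for each $\pi\in\{0,1\}^M$. We call $\pi_i$ the *type* of cell $i$. A run is *at* $i$ when its output so far is $C_0\cdots C_{i-1}$. Each $g_\pi$ must satisfy the following, whatever input comes afterwards.

1. If $i<M$, reading $X$ takes a run from $i$ to $i+1$.
2. If $i+\alpha<M$ and cells $i,\dots,i+\alpha$ all have type $\beta$, reading $Y$ takes a run from $i$ to $i+\alpha+\beta$.

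The cells, $X$ and $Y$ do not depend on $\pi$.

**Lemma 1** (Tracks exist). *Let $(E,r)$ be wild, $m\ge1$, $h=3m+10$ and $k=4h+11$. Then $\mathrm{LR}(E,k,r)$ has a track with $2^m$ cells, gear $\alpha\le h+3$, and $|X|,|Y|\le(h+4)^2$.*

*Proof.* There are distinct letters $a,b$ for which one of the cases in Table 1 applies. Indeed, if a substitution involves a volatile letter $a$, we are in case 2, 3, 5 or 6. Otherwise condition 2 of Definition 6 fails, so $|V|\ge2$. If $\mathrm{Ins}\neq\emptyset$ we are in case 1 or 4, and if $\mathrm{Ins}=\emptyset$ we are in case 7.

| Case | Available edits | Head $H$ | Tiles $t_0,\ t_1$ | $\nu$ |
|---|---|---|---|---|
| 1 | insert $a$, insert $b$ | $abbbb$ | $bb,\ ab$ | $b$ |
| 2 | insert $a$, $a\to b$ | $aaab$ | $b,\ a$ | $a$ |
| 3 | insert $a$, $b\to a$ | $ab$ | $b,\ a$ | $b$ |
| 4 | insert $a$, delete $b$ | $ab$ | $b,\ ab$ | $b$ |
| 5 | delete $a$, $a\to b$ | $b$ | $b,\ a$ | $a$ |
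| 6 | delete $a$, $b\to a$ | $a$ | $b,\ a$ | $b$ |
| 7 | delete $a$, delete $b$, with $r\ge1$ | $ab$ | $b,\ ab$ | $ab$ |

Table 1: The minimal wild cases.

*The cells.* Let $t$ be the morphism $0\mapsto t_0$, $1\mapsto t_1$. Let $\ell=2m+7$, and let $\langle i\rangle$ be the $m$-bit numeral for $i$. Define
$$C_i=H\;t(1\,0^{\ell}\,1\,\langle i\rangle\,1),\qquad y=C_0C_1\cdots C_{2^m-1}.$$
Each cell is a head followed by $h$ tiles, so its length is at most $2h+5$.

We claim that distinct prefixes of $y$ give distinct states. A maximal run of $b$'s that does not contain one of the displayed blocks $t(0^\ell)$ lies within $t(1\langle i\rangle)$, within $t_1H$, or within the first head. Its length is at most $\max(2m+1,6)<\ell$. Hence in every occurrence of $b^\ell a$, the $a$ begins the tile immediately after one of those blocks.

The two tiles begin with different letters, so the text from that point determines $i$. Thus $b^\ell\,t(1\langle i\rangle)$, which is a substring of $C_i$, occurs exactly once in $y$. Every substring of $y$ of length $k-1=2(2h+5)$ contains a whole cell and therefore occurs only once. Prefixes shorter than $k-1$ are their own states. This proves the claim.

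We may therefore prescribe the rule separately at each position of $y$. Entries that we leave unspecified copy the input letter. In every row of Table 1, either tile can be written on reading $\nu$, using the available edits. At the positions belonging to a tile, we prescribe these edits. In case 7, this means keeping an input letter exactly when it is the next letter of $y$.

*Cases 1–3.* Table 2 gives a string $s$, a number $p$, and two ways for each type of cell to write its head. Dots separate the outputs of successive input letters.

| Case | $s$ | $p$ | Type 0 on $s$ | Type 0 on $\nu^{p+1}$ | Type 1 on $s$ | Type 1 on $\nu^{p}$ |
|---|---|---|---|---|---|---|
| 1 | $abbb$ | 3 | a·bb·b·b | ab·b·b·b | a·b·b·bb | ab·b·bb |
| 2 | $aab$ | 3 | a·a·ab | a·a·a·b | aa·a·b | aa·a·b |
| 3 | $ab$ | 1 | a·b | a·b | a·b | ab |

Table 2: Writing the head in cases 1–3.

For each type, the two runs agree whenever they read the same letter at the same position of the head. So one rule realizes both.

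Set $X=s\nu^h$, which writes one cell of either type. Set $\alpha=p+h$. On an input of $\nu$'s, a type 0 cell consumes $\alpha+1$ letters and a type 1 cell consumes $\alpha$. Hence $Y=\nu^{\alpha(\alpha+1)}$ writes $\alpha$ cells of type 0, or $\alpha+1$ cells of type 1.

*Cases 4 and 5.* On input $H$, the head is copied, and we set $X=H\nu^h$. The letter $\nu$ differs from the first letter of $H$, so its treatment at the start of a cell is still free. There it writes all of $H$ in type 1, and it is deleted in type 0. Both edits are available. Deletion leaves the state unchanged, so $Y=\nu^{h+1}$ writes one cell in type 1 and nothing in type 0. The gear is $0$.

*Case 6.* At every position, input $b$ writes the next letter of $y$. Input $a$ is copied at the start of a type 1 cell and deleted at every position of a type 0 cell. All cells have length $h+1$. Set $X=b^{h+1}$ and $Y=(ab^h)^{h+1}$. In type 1, $Y$ writes $h+1$ cells. In type 0, it writes $h(h+1)$ letters, which is $h$ cells. The gear is $h$.

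*Case 7.* In the head, too, an input letter is kept exactly when it is the next letter of $y$. There is one exception: at the start of a type 0 cell, $a$ is deleted if the next input letter is $b$. Then $X=aab(ab)^h$ writes one cell of either type. The string $Y=(ab)^{h+1}$ writes one cell in type 1 and nothing in type 0. The gear is $0$. □

**Lemma 2** (Tracks evaluate trees). *Take a track with $M$ cells and gear $\alpha$. Put $U=\alpha+1$ and $W=4^{D+1}$, and suppose $M\ge U^2W^3$. There are distinct strings $o_0,o_1$ and strings $w(x)$, each a concatenation of at most $2M$ copies of $X$ and $Y$, with the following property. For every tree function $\varphi$ of depth $D$, some $g_\pi$ maps $w(x)$ to $o_{\varphi(x)}$ for all $x$.*

*Proof.* We first evaluate the tree in one register $R\in[0,W)$, using two kinds of move. Each has a nonzero integer *amount* $\Delta$ with $|\Delta|<W$.

- A *data move* adds $\Delta x_j$ to $R$, for a specified index $j$.
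- A *gate move* adds $\Delta\beta(R)$ to $R$. Here $\beta:P\to\{0,1\}$ is defined on a set $P$ of register values, and $R\mapsto R+\Delta\beta(R)$ must be a strictly increasing map from $P$ into $[0,W)$. The move may be used only when $R\in P$.

Write $R=\sum_{i=0}^D R_i4^i$ in base 4. Let $v$ be a node at depth $i$, with value $\mathrm{val}(v)$, and let $c\in\{\pm1,\pm2\}$. We define a sequence of moves $\mathrm{Add}(v,c)$ that adds $c\cdot\mathrm{val}(v)$ to $R_i$ and restores all other digits. Its precondition is that the digits above $R_i$ are zero and that the new value of $R_i$ lies in $\{0,1,2,3\}$.

For a leaf, use one data move of amount $c4^D$. For an internal node with children $v_0,v_1$, regard its gate as a function $\gamma$ of $\mathrm{val}(v_0)+2\,\mathrm{val}(v_1)$. Then proceed as follows.

1. Perform $\mathrm{Add}(v_0,1)$ and then $\mathrm{Add}(v_1,2)$.
2. Make the gate move with $\Delta=c4^i$ and $\beta(R)=\gamma(R_{i+1})$, on
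$$P=\{R\mid 0\le R_i+c\,\gamma(R_{i+1})\le3\}.$$
3. Perform $\mathrm{Add}(v_1,-2)$ and then $\mathrm{Add}(v_0,-1)$.

The map in step 2 preserves $\lfloor R/4^{i+1}\rfloor$, and it is a translation on each set where that quantity is constant. It is therefore strictly increasing on $P$.

By induction, step 1 puts the argument of $\gamma$ in $R_{i+1}$. The precondition then gives $R\in P$, step 2 makes the required addition, and step 3 clears $R_{i+1}$. Each recursive call meets its own precondition. Starting from $R=0$, the sequence $\mathrm{Add}(\mathrm{root},1)$ therefore ends with $R=\varphi(x)$.

It makes $(4^{D+1}-1)/3<W$ moves. Their order, kinds, amounts and data indices depend only on $D$. The gates affect only the sets $P$ and functions $\beta$.

We now carry out these moves on the track. Divide the cells into *frames* of $L=UW$ cells, numbered from 0. The run proceeds in rounds, and each round takes it from one frame to the next. Between moves, register value $R$ is represented by offset $UR$ in the current frame.

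A data move takes one round, with input $X^{L+U\Delta x_j}$.

A gate move takes $U|\Delta|$ rounds. For $R\in P$ and $0\le j\le U|\Delta|$, define
$$\rho_j(R)=UR+\mathrm{sgn}(\Delta)\,j\,\beta(R).$$
This will be the offset after $j$ rounds. It lies in $[0,U(W-1)]$, because it does so at both ends of the range of $j$.

If $R<R'$ are in $P$, then $\rho_j(R')-\rho_j(R)$ is affine in $j$. It is at least $U$ at $j=0$, and by strict monotonicity it is at least $U$ at $j=U|\Delta|$. So it is at least $U$ throughout. Hence, for each $j$, the intervals
$$[\rho_j(R),\ \rho_j(R)+\alpha],\qquad R\in P,$$
are disjoint and fit in one frame. For $j<U|\Delta|$, we assign types to these intervals in the frame reached after $j$ rounds of the move.

- If $\Delta>0$, give the interval of $R$ type $\beta(R)$, and use input $YX^{L-\alpha}$.
- If $\Delta<0$, give it type $1-\beta(R)$, and use input $YX^{L-\alpha-1}$.

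By Definition 7, the run advances by $L+\mathrm{sgn}(\Delta)\beta(R)$ cells. It thus reaches offset $\rho_{j+1}(R)$ in the next frame. Different rounds assign types in different frames, and $X$ ignores types, so there are no conflicts. Unassigned cells receive type 0.

The number $F$ of rounds is less than $UW^2$ and is independent of $x$ and $\varphi$. We use at most $(F+1)L\le U^2W^3\le M$ cells. Let $w(x)$ be the concatenation of the inputs of all rounds. It does not depend on $\varphi$. It contains at most $M$ copies of $X$, since each advances the run, and at most $F\le M$ copies of $Y$.

The run ends at $FL+U\varphi(x)$. So we let $o_\beta$ be the concatenation of the first $FL+U\beta$ cells. □

*Proof of Theorem 1.* Apply Lemma 1 with $m=8D+20$, which gives $k=12m+51=96D+291$. We have $U\le 24D+74\le2^{D+7}$, and so $U^2W^3\le2^{8D+20}=2^m$. Lemma 2 therefore applies, and
$$|w(x)|\le2^{m+1}(h+4)^2\le2^k.$$
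Both constructions are explicit and take time $2^{O(D)}$. □

## 4 Relevance to Phonology

The three running examples of Chandlee et al. (2014) are all rules in the sense of Definition 5.

(1) a. German final devoicing uses only substitution, with $r=1$. This is tame.

  b. Dutch schwa epenthesis has $\mathrm{Ins}=\{\text{ə}\}$ and $r=0$. This is tame.

  c. Greek fricative deletion has $\mathrm{Del}=\{\text{θ},\text{ð}\}$ and $r=1$. This is wild (case 7).

Tameness is easily lost. Deletion of any number of segments is tame without lookahead, but one symbol of lookahead makes deletion of two segments wild. Epenthesis of schwa is tame, but epenthesis of both schwa and a glottal stop is wild (case 1). Reduction of a vowel to schwa is tame, but it becomes wild in combination with schwa epenthesis (case 3) or schwa deletion (case 6).

These statements concern the space of rules a learner entertains. The Greek rule itself is simple. Theorem 1 shows that a learner who knows only its repertoire and a bound on the window must also entertain rules that evaluate formulas. In the wild cases, an efficient distribution-free learner needs some further bias, subject to the assumptions of §5.2.

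## 5 Learning Left-to-Right Rules

### 5.1 The Algorithm for Tame Classes

Let $(E,r)$ be tame. We divide each input word into *chunks*. If $|V|\le1$, we cut after every stable letter. Otherwise, we cut after every letter.

The *context* of a chunk is the triple consisting of the state before it, the chunk itself, and the next $r$ input letters (or all that remain). The context determines the chunk's output.

If $V=\{e\}$, a chunk has the form $e^j$ or $e^jc$ with $c$ stable. In all other cases it is a single letter. So there are at most $N|\Sigma|$ chunks and at most
$$B=4N|\Sigma|^{k+r}$$
contexts. Likewise, the output of a chunk lies in a known set of at most $2N|\Sigma|+1$ strings.

**Lemma 3** (Alignment). *If $(E,r)$ is tame and $f\in\mathrm{LR}(E,k,r)$, the context and output of every chunk of $w$ can be computed from $(w,f(w))$ in polynomial time.*

*Proof.* It is enough to find the outputs, since they determine the states.

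Suppose $|V|\le1$. A volatile input letter writes only volatile letters. A stable input letter writes exactly one stable letter, at the end of its output. Cutting $f(w)$ after every stable letter therefore gives the outputs of the chunks.

Otherwise $\mathrm{Ins}=\emptyset$ and $r=0$. We work from left to right. A stable input letter writes the next letter of $f(w)$. We claim that a volatile input letter $a$ is kept exactly when the unexplained part of $f(w)$ begins with $a$.

If $a$ is kept, that part certainly begins with $a$. Suppose instead that $a$ is deleted in state $q$. The state remains $q$ until something is written. No substitution produces $a$, and every input $a$ read in state $q$ is deleted. So the next letter written, if there is one, is not $a$. □

The learner stores the context–output pairs found in its sample. On a new word it proceeds chunk by chunk, looking up each context. If a context is missing, it returns $\lambda$.

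**Lemma 4** (Upper bound). *If $(E,r)$ is tame, then $\mathrm{LR}(E,k,r)$ is efficiently learnable and has SQ cost polynomial in $n$. If the examples arrive one at a time in any order, the learner mispredicts at most $B$ of them.*

*Proof.* Every stored pair is correct. A wrong prediction therefore means that the true run contains a context not yet stored, and Lemma 3 then supplies it. This gives the mistake bound.

Among $j+1$ independent examples, at most $B$ contain a context that occurs in none of the others. By symmetry, the expected error after $j$ examples is at most $B/(j+1)$. By Markov's inequality, $\lceil B/(\varepsilon\delta)\rceil$ examples suffice.

An SQ learner asks, for each possible context–output pair, for the probability that an example exhibits it. It uses tolerance $\tau=\varepsilon/(2B)$ and stores the pairs whose reported probability exceeds $\tau$. These pairs do occur, so they are correct. Each omitted correct pair has probability at most $2\tau$. The error is thus at most $2\tau B=\varepsilon$. □

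### 5.2 Lower Bounds

**Lemma 5** (Formulas). *Fix $\Sigma$ and a wild pair $(E,r)$. If the classes $\mathrm{LR}(E,k,r)$, $k\ge1$, are efficiently learnable, then Boolean formulas are PAC learnable in polynomial time with polynomially evaluable hypotheses.*

*Proof.* A formula of size $s$ on $v\ge2$ variables has an equivalent formula with binary gates and depth at most $D'=O(\log s)$ (Spira, 1971). Let $u=\lceil\log_2v\rceil$ and $D=D'+u$. Given an assignment $z$, pad it to $2^u$ bits and repeat it $2^{D'}$ times, obtaining $x(z)$.

The formula equals $\varphi(x(z))$ for a tree function $\varphi$ of depth $D$. Each bottom subtree of height $u$ selects a literal or a constant. The upper levels carry the formula, padded with projection gates.

Translate each labelled assignment $(z,\beta)$ into $(w(x(z)),o_\beta)$. By Theorem 1, these are correct examples of a function in $\mathrm{LR}(E,k,r)$, and $n=2^{O(D)}$ is polynomial in $s$ and $v$. Given the learner's hypothesis, predict 1 on $z$ exactly when it maps $w(x(z))$ to $o_1$. This does not increase the error. □

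Kearns and Valiant (1994) proved that such a learner for formulas yields probabilistic polynomial-time algorithms for inverting RSA and for factoring Blum integers.

For the unconditional bound we adapt the standard argument for parities (Blum et al., 1994; Kearns, 1998) to string outputs. For $S\subseteq\{1,\dots,K\}$, write $\chi_S(x)=\bigoplus_{i\in S}x_i$.

**Lemma 6** (Parities). *Let $K\ge8$ and $o_0\ne o_1$, and let $w$ map $\{0,1\}^K$ to strings. Suppose that for every $S$ a class contains a function $f_S$ with $f_S(w(x))=o_{\chi_S(x)}$ for all $x$. Then its SQ cost is at least $2^K/10$, even if the learner knows that the input is $w(x)$ with $x$ uniform.*

*Proof.* For a query $\psi$, put
$$\psi_\pm(x)=\tfrac12\big(\psi(w(x),o_0)\pm\psi(w(x),o_1)\big).$$
Its expectation under $f_S$ is $\mathbb E\psi_++\widehat{\psi_-}(S)$, where $\widehat{\psi_-}(S)=\mathbb E[\psi_-(x)(-1)^{\chi_S(x)}]$. Parseval's identity gives $\sum_S\widehat{\psi_-}(S)^2\le1$. So $\mathbb E\psi_+$ is a valid answer for all but at most $\tau^{-2}$ sets $S$. Let the oracle give this answer whenever it is valid.

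Fix the learner's coins, and consider the run in which every answer is $\mathbb E\psi_+$, stopped after at most $Q$ queries. It is the actual run for all but at most $Q/\tau^2$ sets $S$.

Apply the same decomposition to the indicator that this run's hypothesis is correct. Since $o_0\ne o_1$, we have $\mathbb E\psi_+\le1/2$. By Parseval and Cauchy–Schwarz, the average of $|\widehat{\psi_-}(S)|$ over $S$ is at most $2^{-K/2}$. Averaged over $S$ and the coins, the accuracy is therefore at most
$$\tfrac12+2^{-K/2}+2^{-K}Q/\tau^2.$$
For $K\ge8$, this reaches $2/3$ only if $Q/\tau^2\ge2^K/10$. □

**Theorem 2** (Dichotomy). *Fix $\Sigma$, $E$ and $r$, and let $k$ vary.*

1. *If $(E,r)$ is tame, then $\mathrm{LR}(E,k,r)$ is efficiently learnable. For $N=2^k$, its SQ cost is $2^{O(k)}$.*
2. *If $(E,r)$ is wild, then $\mathrm{LR}(E,k,r)$ is not efficiently learnable, unless RSA can be inverted and Blum integers factored in probabilistic polynomial time. For $N=2^k$, its SQ cost is $2^{2^{\Theta(k)}}$, with no assumption.*

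*Proof.* Part 1 is Lemma 4. The first statement of part 2 follows from Lemma 5 and the theorem of Kearns and Valiant.

For the SQ lower bound, let $k$ be large and $D=\lfloor(k-291)/96\rfloor$. Every parity on $K=2^D$ bits is a tree function whose gates are exclusive-ors, projections and constants. Theorem 1 and Lemma 6 give cost at least $2^{2^D}/10$.

For the upper bound, there are at most $(2|\Sigma|+1)^{4|\Sigma|^{k+r}}$ rules. Estimate the accuracy of each with one query of tolerance $1/6$, and return the best. □

In the wild cases, then, exhaustive search is optimal among SQ learners up to the constant in the upper exponent. This is consistent with identification in polynomial time and data, because our corpora need not contain a characteristic sample.

### 5.3 Small Windows and Uniform Corpora

Theorem 2 fixes the alphabet and lets the window grow. Hardness also occurs with the roles reversed.

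**Theorem 3.** *Let the alphabet vary, and let $r=0$. Each of the following classes is as hard to learn as Boolean formulas, in the sense of Lemma 5, and has worst-case SQ cost $2^{n^{\Omega(1)}}$:*

1. *rules with $k=2$ that use only deletion and substitution;*
2. *rules with $k=8$ that use only insertion.*

*Proof.* Let $\Sigma=\{a,b,c_0,\dots,c_{M-1}\}$.

For part 1, take $C_i=c_i$, $X=a$ and $Y=b$. The last output letter identifies the position. At $i$, input $a$ writes $c_i$. Input $b$ writes $c_i$ in type 1 and is deleted in type 0. This is a track with gear 0.

For part 2, use case 1 of Lemma 1, replacing the $h$ tiles by the single tile $c_ib$, which is written on input $b$. The cells are $abbbb\,c_i\,b$. Any seven consecutive letters include some $c_i$, so distinct prefixes give distinct states for $k=8$. This is a track with gear 4.

In both cases, take $M=U^2W^3=2^{\Theta(D)}$, so that $n=2^{O(D)}$. Lemma 2 supplies the simulation used in the proofs of Lemma 5 and Theorem 2. □

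The distributions used so far are specially constructed. If transitions may write longer strings, uniformly random words are already hard.

We use a result of Daniely and Vardi (2021). Their assumption is that, for every constant $s>1$, some predicate of constant arity makes Goldreich's generator on a random hypergraph pseudorandom, with stretch from $m$ to $m^s$ bits and polynomial-time distinguishing advantage at most $1/3$. Under this assumption, finite automata with at most $N$ states cannot be learned in polynomial time on the uniform distribution over $\{0,1\}^N$.

**Theorem 4.** *Consider the total $k$-OSL functions over $\{0,1\}$ of the form in Remark 1, with inputs uniform on $\{0,1\}^N$.*

1. *If every transition writes one, two or three letters and $N=2^{k-2}-1$, the SQ cost on this distribution is $2^{\Theta(2^k)}$.*
2. *If transitions may write up to $2^k$ letters, then under the assumption of Daniely and Vardi there is no efficient learner for this distribution.*

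*Proof.* Take a layered deterministic automaton that reads $N$ bits. Its first layer is the start node, and its last layer has one rejecting and one accepting node. Number its nodes $0,\dots,J-1$, layer by layer, and suppose $J\le2^{k-1}$.

Let $y$ be a binary de Bruijn word of order $k-1$, so that its prefixes give distinct states. Represent node $i$ by the prefix of length $i$. For an edge from $i$ to $j$, let the corresponding transition write letters $i+1$ through $j$ of $y$. All other transitions copy their input. By Remark 1, this defines a total $k$-OSL function. On $\{0,1\}^N$, it returns one of two fixed prefixes of $y$, according to whether the automaton accepts.

Every parity has such an automaton with two nodes in each layer after the first. Then $J=2N+1\le2^{k-1}$, and every edge has $1\le j-i\le3$. Lemma 6 gives the lower bound in part 1. Testing each of the at most $14^{2^{k+1}}$ transition tables gives the upper bound.

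For part 2, unroll an automaton with $N$ states into $J\le N^2+3$ nodes, and take the least admissible $k$. Then $2^k=O(N^2)$. Labelled words translate into examples, and hypotheses translate back, as in Lemma 5. The input distribution is unchanged. □

## 6 Conclusion

We have determined which repertoires of left-to-right local edits can be learned efficiently from arbitrary corpora. The classification is unconditional for statistical queries, and it holds for PAC learning if RSA is secure. In the tame cases, the examples reveal enough of the alignment for memorization to succeed. In the wild cases, the alignment can carry out the evaluation of any Boolean formula. Under the same assumption, the known identification result for OSL functions cannot be strengthened to efficient distribution-free learning, even for epenthesis over two letters.

The bounds are asymptotic, and we have not optimized their constants. The classification concerns left-to-right application only. We have also not determined which wild repertoires remain hard on corpora generated by an $n$-gram model, since Theorem 4 uses transitions more general than single edits. Settling that question would show how much local phonotactics can contribute to learning these rules.

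## References

D. Angluin, J. Aspnes, S. Eisenstat, and A. Kontorovich. 2013. On the learnability of shuffle ideals. *Journal of Machine Learning Research*, 14.

D. A. Barrington. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38(1).

L. Bartholdi, M. Figelius, M. Lohrey, and A. Weiß. 2020. Groups with ALOGTIME-hard word problems and PSPACE-complete circuit value problems. In *Proceedings of CCC*.

M. Ben-Or and R. Cleve. 1992. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21(1).

C. H. Bennett. 1973. Logical reversibility of computation. *IBM Journal of Research and Development*, 17(6).

S. Bhattamishra, P. Blunsom, and V. Kanade. 2025. Hardness of learning regular languages in the next symbol prediction setting. arXiv:2510.18634.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC*.

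J. Chandlee, R. Eyraud, and J. Heinz. 2014. Learning strictly local subsequential functions. *Transactions of the Association for Computational Linguistics*, 2:491–503.

J. Chandlee, R. Eyraud, and J. Heinz. 2015. Output strictly local functions. In *Proceedings of MoL 14*, pages 112–125.

A. Daniely and G. Vardi. 2021. From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*. arXiv:2101.08303.

G. Giapitzakis, K. Fountoulakis, E. Nichani, and J. D. Lee. 2025. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115.

D. Gildea and D. Jurafsky. 1996. Learning bias and phonological-rule induction. *Computational Linguistics*, 22(4):497–530.

A. Jardine, J. Chandlee, R. Eyraud, and J. Heinz. 2014. Very efficient learning of structured classes of subsequential functions from positive data. In *Proceedings of ICGI*.

M. Kearns. 1998. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6).

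M. Kearns and L. Valiant. 1994. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1).

L. Pitt and M. K. Warmuth. 1990. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41(3).

P. M. Spira. 1971. On time-hardware complexity tradeoffs for Boolean functions. In *Proceedings of the Fourth Hawaii International Symposium on System Sciences*.

L. G. Valiant. 1984. A theory of the learnable. *Communications of the ACM*, 27(11).
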